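\documentclass[a4paper,12pt]{article}
\usepackage[hscale=0.84,vscale=0.84,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbf{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\on}{^{\otimes n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
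\DeclareMathOperator{\im}{Im}

\title{Separate Random Number Generation at Every Error Level\\
with Classical or Quantum Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study separate random number generation from $m$ correlated
finite-alphabet sources when the tester holds classical or quantum side
information and the trace distance need not vanish.
One-shot lower and upper bounds are given in terms of a single variational
quantity.
They show that universal hashing comes within $\delta$ of the error of any
extractors if each output is shortened by $\log_2(3m/\delta^2)$ bits, a loss
that is optimal up to an additive constant for small $\delta$.
They also determine the $\epsilon$-achievable rate region of general sources.
For memoryless sources with finite-dimensional side information, the optimal
error is shown to equal a multivariate Gaussian probability, up to shifts of
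$O(\ln n)$ in the output lengths and an additive $O(n^{-1/2})$, uniformly in
the output lengths.
This gives the exact second-order region at every achievable tuple of positive
rates.
For classical side information on a finite alphabet, with positive variances
on the active constraints, the logarithmic shifts are removed in the
second-order regime, so the third-order term is bounded.
\end{abstract}

\section{Introduction}

The amount of uniform randomness that can be drawn from a known source was
determined by Vembu and Verd\'u \cite{VV}; see also \cite{Han}.
Yang \cite{Yang} treated $m$ correlated general sources, each processed by its
own extractor, with a tester who observes a further classical source $X_0$.
His main theorem states that rates $R_1,\dots,R_m$ are achievable with
vanishing statistical distance if and only if
\begin{equation}\label{eq:yang}
\sum_{i\in S}R_i\le\underline{\mathcal H}(X_S\mid X_0)
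\quad\text{for every nonempty set $S$ of sources},
\end{equation}
where $\underline{\mathcal H}$ is the spectral inf-entropy rate.
(For the memoryless direct part, see also \cite{YAG}.)
The proof rests on two one-shot bounds that involve the \emph{joint} law of
all the information densities, and these bounds are accurate to second order.

For a tester with quantum side information, the literature has two branches.

The first concerns a single source.
Universal hashing \cite{CW79} is secure in this setting \cite{RK}, and its
second-order performance in trace distance was found by Shen, Gao, and Cheng
\cite{SGC}.
Regula and Tomamichel \cite{RT} recently obtained matching one-shot bounds and
a second-order converse for all extractors.
Regula and Cheng \cite{RC} determined exponents for universal families.

The second concerns several sources.
Chou \cite{Chou} proved a distributed leftover hash lemma.
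Colomer and Winter \cite{CW}, Cheng, Gao, and Berta \cite{CGB}, and Sen
\cite{Sen} developed a telescoping method that bounds the error by a weighted
sum of separate errors, one for each set $S$.
Such a sum suffices when the error vanishes, but it does not identify a
nonzero limiting error, which depends on how the sets interact.
Classically this interaction is handled by smoothing all marginals at once.
Collins \cite{Collins} has shown that this is impossible for general quantum
states.

Is there nevertheless an exact theory for several sources at a nonzero error
level?
We show that there is.
Our contributions are the following.

1) We prove matching one-shot bounds for side information on any separable
Hilbert space (Lemmas~\ref{direct} and~\ref{converse}).
At accuracy $\delta$, the gap between them is $\log_2(3m/\delta^2)$ bits per
source, where the classical bounds of \cite{Yang} leave
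$2m+3\log_2(1/\delta)+O(1)$ bits.
The $\epsilon$-achievable region of general sources follows
(Theorem~\ref{region}), and \eqref{eq:yang} is its classical case with
$\epsilon=0$.

2) For memoryless sources with finite-dimensional quantum side information, we
prove a Gaussian approximation of the optimal error that is uniform in the
output sizes (Theorem~\ref{gauss}).
It gives the exact second-order region at all achievable tuples of positive
rates, including corner points and singular covariance matrices.
This extends the second-order theorem of \cite{SGC,RT} from one source to any
number of sources.

3) For memoryless sources with classical side information on a finite
alphabet, and with positive variances on the active constraints, we show that
the optimal output lengths contain no term of order $\ln n$
(Theorem~\ref{third} and Corollary~\ref{thirdcor}).
To our knowledge, with side information this is new even for $m=1$; see
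\cite{Hay} for earlier expansions beyond the second order.

Section~\ref{sec:form} sets up the problem.
Sections~\ref{sec:oneshot}, \ref{sec:refined}, and~\ref{sec:third} prove the
three groups of results in this order, and the appendix collects auxiliary
facts.

We end the introduction with notation.
Put $[m]=\{1,\dots,m\}$.
The letters $S,T$ denote subsets of $[m]$, and sums over $S$ run over nonempty
sets unless stated otherwise.
For a tuple $a$, we write $a_S=(a_i)_{i\in S}$, and $\Sigma(a_S)$ and
$\Pi(a_S)$ for the sum and product of these entries.
Given finite alphabets $\mathcal X_1,\dots,\mathcal X_m$ and a Hilbert space
$\mathsf H$, an \emph{$S$-operator} is a family $A=(A(x_S))_{x_S}$ of bounded
operators on $\mathsf H$.
It is also a $T$-operator for $T\supseteq S$, constant in the extra
coordinates.
Products, functions, and inequalities are taken pointwise.
We write
\[
\Tr^S A=\sum_{x_S}\tr A(x_S),\qquad \Tr=\Tr^{[m]} .
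\]
The \emph{marginal} $[C]_S$ of an $[m]$-operator $C$ is its sum over the
coordinates outside $S$.
Thus $\Tr AC=\Tr^S A[C]_S$ for every $S$-operator $A$.

\section{Problem Formulation}\label{sec:form}

\begin{definition}[Correlated sources]
A \emph{source} is a positive trace-class $[m]$-operator $\rho$ with
$\Tr\rho=1$, where $\mathsf H$ is the separable Hilbert space of the tester's
system $X_0$.
We put $\rho_S=[\rho]_S$ and $\sigma=\rho_\varnothing$.
The side information is \emph{classical} if the operators $\rho(x)$ are
diagonal in a common basis, with entries $P_{X_0X_{[m]}}(x_0,x)$.
A \emph{general source} is an arbitrary sequence
$\boldsymbol\rho=(\rho^{(n)})_{n\ge1}$ of sources.
It is \emph{memoryless} if $\rho^{(n)}=\rho\on$.
\end{definition}

\begin{definition}[Extractors]
An $m$-tuple of extractors of sizes $N=(N_i)_{i\in[m]}$ is a tuple $\varphi$
of maps $\varphi_i:\mathcal X_i\to[N_i]$.
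With $\varphi(x)=(\varphi_i(x_i))_i$, its error is
\begin{align}
d(\rho\mid\varphi)
&=\frac12\sum_y\Bigl\|\sum_{x:\varphi(x)=y}\rho(x)
 -\frac{\sigma}{\Pi(N)}\Bigr\|_1\notag\\
&=\max_{0\le\Theta(y)\le1}\Bigl\{\sum_x\tr\rho(x)\Theta(\varphi(x))
 -\frac1{\Pi(N)}\sum_y\tr\sigma\Theta(y)\Bigr\}.\label{eq:test}
\end{align}
The least error over all extractors of sizes $N$ is denoted by $d^*(\rho,N)$.
\end{definition}

\begin{definition}[Achievable rate region]
For $\epsilon\in[0,1)$, the region $\cR_\epsilon(\boldsymbol\rho)$ consists of
all $R\in\real_{\ge0}^m$ for which there are sizes $N^{(n)}$ with
\[
\liminf_{n\to\infty}\frac1n\ln N_i^{(n)}\ge R_i\quad(i\in[m]),
\qquad
\limsup_{n\to\infty}d^*(\rho^{(n)},N^{(n)})\le\epsilon .
\]
The \emph{second-order region} at $(R,\epsilon)$ consists of all $L\in\real^m$
for which the same holds with the first condition replaced by
$\liminf_n n^{-1/2}(\ln N_i^{(n)}-nR_i)\ge L_i$.
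\end{definition}

For classical side information, $d$ is the statistical distance and $\cR_0$ is
the region studied in \cite{Yang}.

\section{One-Shot Bounds and the $\epsilon$-Achievable Rate Region}
\label{sec:oneshot}

We begin with the random extractors to be used.

\begin{definition}[\cite{CW79}]
A random tuple $\Phi$ of extractors of sizes $N$ is \emph{universal} if
$\Phi_1,\dots,\Phi_m$ are independent and
$P\{\Phi_i(x)=\Phi_i(x')\}\le1/N_i$ for all distinct $x,x'\in\mathcal X_i$.
\end{definition}

Independent $1$-random-bin maps in the sense of \cite{Yang}, such as pure,
equal, or affine random binning, are universal.
The next theorem represents the mean error by one operator that splits into
small pieces indexed by the sets $S$.

\begin{theorem}\label{structure}
Let $\Phi$ be universal of sizes $N$, and put $\nu_S=\prod_{i\in S}2(N_i-1)$.
There are Hermitian $S$-operators $B_S$ such that, with $B=\sum_SB_S$,
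\[
\E d(\rho\mid\Phi)=\Tr\rho B,\qquad B\le1,\qquad\|B_S\|\le2^{|S|},\qquad
\sum_S\frac{\Tr^S\sigma B_S^2}{\nu_S}\le\frac14 .
\]
If $\nu_S=0$, then $B_S=0$ and the corresponding term is omitted.
In particular, $\Tr^S\sigma B_S^2\le2^m\Pi(N_S)$.
\end{theorem}

\begin{proof}
Let $U$ be uniform on $\prod_i[N_i]$ and independent of $\Phi$.
Put
\[
g_i(x_i)=N_i1\{\Phi_i(x_i)=U_i\}-1,\qquad g_S(x_S)=\prod_{i\in S}g_i(x_i).
\]
Then $\E g_i(x_i)=0$ and $\E|g_i(x_i)|\le2$.
The Gram matrix
\[
C_i(x,x')=\E g_i(x)g_i(x')=N_iP\{\Phi_i(x)=\Phi_i(x')\}-1
\]
is positive semidefinite, with diagonal $N_i-1$ and nonpositive entries
elsewhere.
If $a$ is a complex vector and $\tilde a$ is the vector of the moduli of its
entries, then
\[
a^*C_ia\le2(N_i-1)\|a\|^2-\tilde a^*C_i\tilde a\le2(N_i-1)\|a\|^2 .
\]
By independence, the Gram matrix of $g_S$ is $\bigotimes_{i\in S}C_i$, and
variables belonging to different sets $S$ are orthogonal.
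Hence
\begin{equation}\label{eq:gram}
\E\Bigl\|\sum_S\sum_{x_S}g_S(x_S)a_S(x_S)\Bigr\|^2
\le\sum_S\nu_S\sum_{x_S}\|a_S(x_S)\|^2
\end{equation}
for scalar coefficients, and therefore also for coefficients in $\mathsf H$.

For each $\varphi$, let $\Theta_\varphi$ attain the maximum in
\eqref{eq:test}.
Define $B_S(x_S)=\E[g_S(x_S)\Theta_\Phi(U)]$, including $S=\varnothing$.
The norm bound is clear.
Since $\prod_i(1+g_i(x_i))=\Pi(N)1\{\Phi(x)=U\}$, we have
\[
B_\varnothing+B(x)=\E\Theta_\Phi(\Phi(x))\le1,\qquad
B_\varnothing=\E\Theta_\Phi(U)\ge0 .
\]
This gives $B\le1$ and $\E d(\rho\mid\Phi)=\Tr\rho B$.

Finally, take a unit vector $\xi\in\mathsf H$ and put
$a_S(x_S)=B_S(x_S)\xi/\nu_S$.
As $\E g_S(x_S)=0$ for $S\ne\varnothing$, the number
$s=\sum_S\nu_S^{-1}\sum_{x_S}\|B_S(x_S)\xi\|^2$ satisfies
\[
s=\E\Bigl\langle\sum_S\sum_{x_S}g_S(x_S)a_S(x_S),
 \bigl(\Theta_\Phi(U)-\tfrac12\bigr)\xi\Bigr\rangle\le\frac{\sqrt s}2
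\]
by \eqref{eq:gram}.
Thus $s\le1/4$.
Averaging over the eigenvectors of $\sigma$ completes the proof.
\end{proof}

Both one-shot bounds are expressed by the following quantity.

\begin{definition}
For $M\in\real_{>0}^m$, let
\[
\Psi(\rho,M)=\sup\Bigl\{\Tr\rho\frac{A}{1+A}
 -\sum_S\frac{\Tr^S\sigma A_S}{\Pi(M_S)}\Bigr\},
\]
where the supremum is over all families of positive $S$-operators $A_S$, and
$A=\sum_SA_S$.
\end{definition}

Note that $\Psi$ takes values in $[0,1]$ and is nondecreasing in each $M_i$.

\begin{lemma}\label{direct}
If $\Phi$ is universal of sizes $N$, then for every $M\in\real_{>0}^m$,
\[
\E d(\rho\mid\Phi)\le\Psi(\rho,M)
+\Bigl[\prod_{i=1}^m\Bigl(1+\frac{2(N_i-1)}{M_i}\Bigr)-1\Bigr]^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $w_S=\nu_S/\Pi(M_S)$.
The expression in square brackets is $w=\sum_Sw_S$.
If $w=0$, the error is zero, so assume $w>0$.
For $\kappa>0$, choose $A_S=\kappa B_S^2/w_S$, with $A_S=0$ if $w_S=0$.
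By Theorem~\ref{structure}, the sum subtracted in the definition of $\Psi$ is
at most $\kappa/4$.
The Cauchy--Schwarz inequality gives $B^2\le w\sum_SB_S^2/w_S$, that is,
$A\ge\lambda B^2$ with $\lambda=\kappa/w$.

For real $b\le1$,
\[
b\le\frac{\lambda b^2}{1+\lambda b^2}+\frac1\lambda .
\]
This is trivial for $b\le0$.
For $0\le b\le1$ it is equivalent to $(1-b)\lambda b(1-\lambda b)\le1$, which
holds.
Since $B\le1$ and $a\mapsto a/(1+a)$ is operator monotone, we obtain
$B\le A/(1+A)+1/\lambda$.
Hence $\E d(\rho\mid\Phi)\le\Psi(\rho,M)+\kappa/4+w/\kappa$.
Take $\kappa=2\sqrt w$.
\end{proof}

\begin{remark}
The splitting of $B$ is dual to the mean-zero decomposition of
\cite{CW,CGB,Sen}.
For $m=1$, bounding the error by a test under a quadratic constraint is the
idea of \cite{RT,RC}.
The additional step here is to keep the joint constraint $\sum_SB_S\le1$,
which is lost when the pieces are estimated by the triangle inequality.
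\end{remark}

\begin{lemma}\label{converse}
For all sizes $N$, we have $d^*(\rho,N)\ge\Psi(\rho,N)$.
\end{lemma}

\begin{proof}
Given $\varphi$ and $(A_S)$, put
\[
\hat A(y)=\sum_S\ \sum_{x_S:\,\varphi_S(x_S)=y_S}A_S(x_S),\qquad
\Theta(y)=\frac{\hat A(y)}{1+\hat A(y)} .
\]
Since $\hat A(\varphi(x))\ge A(x)$, operator monotonicity gives
$\Theta(\varphi(x))\ge A(x)/(1+A(x))$.
Since $\Theta\le\hat A$,
\[
\frac1{\Pi(N)}\sum_y\tr\sigma\Theta(y)
\le\sum_S\frac{\Tr^S\sigma A_S}{\Pi(N_S)} .
\]
Insert $\Theta$ in \eqref{eq:test}.
\end{proof}

\begin{remark}
The classical test of \cite{Han,Yang} accepts the bins that contain a heavy
element.
The test $\Theta$ is an operator version of it, with the quotient form
familiar from pretty good measurements.
\end{remark}

\begin{corollary}\label{loss}
Let $0<\delta\le1$ and $r\ge3m/\delta^2$.
For every source $\rho$, all sizes $N$, and every universal $\Phi$ of sizes
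$(\lceil N_i/r\rceil)_i$,
\[
\E d(\rho\mid\Phi)\le d^*(\rho,N)+\delta .
\]
\end{corollary}

\begin{proof}
Combine the two lemmas with $M=N$, using
$(1+2/r)^m-1\le\e^{2\delta^2/3}-1\le\delta^2$.
\end{proof}

\begin{example}[The order $m/\delta^2$ is necessary]
Take $m$ independent sources, each uniform on an odd number $k\ge3$ of points,
without side information.
The identity maps have sizes $N_i=k$ and zero error.
Let $r=k/2$, and let each $\Phi_i$ be a uniformly random map into two bins.
Consider the $m$ indicators that the $i$th output is the label of the larger
bin.
For uniform outputs they are independent fair bits.
For the actual outputs they are independent and identically distributed, with
mean at least $1/2+1/\sqrt{8k}$ by Khintchine's inequality.
A majority vote therefore gives
$\E d(\rho\mid\Phi)\ge c_0\min\{1,\sqrt{m/r}\}$ with an absolute constant
$c_0>0$.
For $\delta<c_0$, the conclusion of Corollary~\ref{loss} thus requires
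$r\ge c_0^2m/\delta^2$.
\end{example}

We turn to general sources.
Define
\[
\underline{\mathcal H}(X_S\mid X_0)
=\sup\bigl\{a:\ \Tr^S(\rho_S^{(n)}-\e^{-na}\sigma^{(n)})_+\to0\bigr\}.
\]
For classical side information the trace equals $\E(1-\e^{\iota-na})_+$, where
$\iota=-\ln P(X_S^{(n)}\mid X_0^{(n)})$.
So the definition agrees with the spectral inf-entropy rate in
\eqref{eq:yang}.

\begin{theorem}\label{region}
For every general source and every $\epsilon\in[0,1)$,
\[
\cR_\epsilon(\boldsymbol\rho)=\Bigl\{R\in\real_{\ge0}^m:\
\limsup_{n\to\infty}\Psi\bigl(\rho^{(n)},(\e^{n(R_i-\gamma)})_i\bigr)
\le\epsilon\ \text{ for all }\gamma>0\Bigr\}.
\]
Moreover, $\cR_0(\boldsymbol\rho)$ is the set of $R\in\real_{\ge0}^m$ that
satisfy \eqref{eq:yang}.
\end{theorem}

\begin{proof}
The inclusion $\subseteq$ follows from Lemma~\ref{converse} and the
monotonicity of $\Psi$.
If $R$ belongs to the right-hand side, a diagonal argument gives
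$\gamma_n\to0$ with $\limsup_n\Psi(\rho^{(n)},M^{(n)})\le\epsilon$ for
$M_i^{(n)}=\e^{n(R_i-\gamma_n)}$.
Lemma~\ref{direct} with $N_i=\lceil M_i^{(n)}/n\rceil$ then shows that
$R\in\cR_\epsilon$.

For the last assertion we drop the superscript $(n)$.
Let $R\in\cR_0$ and $a<\Sigma(R_S)$.
Let $Q$ be the support projection of $(\rho_S-\e^{-na}\sigma)_+$, so that
$\Tr^S\sigma Q\le\e^{na}$.
Taking $A_S=Q$ and all other $A_T=0$ gives
\[
d^*(\rho,N)\ge\tfrac12\Tr^S\rho_SQ-\e^{na}/\Pi(N_S).
\]
Hence $\Tr^S\rho_SQ\to0$, and $a\le\underline{\mathcal H}(X_S\mid X_0)$.

Conversely, suppose that \eqref{eq:yang} holds, and take
$N_i=\lceil\e^{n(R_i-2\gamma)}\rceil$ with $\gamma>0$.
For $a=\Sigma(R_S)-\gamma$, Theorem~\ref{structure} gives
\[
(\Tr\rho B_S)^2\le\Tr^S\rho_SB_S^2
\le4^m\Tr^S(\rho_S-\e^{-na}\sigma)_++\e^{-na}\nu_S\to0 .
\]
Thus $\E d(\rho\mid\Phi)\to0$.
A diagonal argument in $\gamma$ finishes the proof.
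\end{proof}

The case $\epsilon=0$ needs only separate estimates for each $S$, and in
finite dimension it can also be obtained by the method of \cite{CW}.
The joint quantity $\Psi$ is needed for $\epsilon>0$.

\section{Refined Analysis for Memoryless Sources}\label{sec:refined}

In this section the source is $\rho\on$ with $n\ge2$, and
$\dim\mathsf H<\infty$.
We may assume that $\sigma$ is invertible.
The letter $c$ denotes positive constants, which may change between
occurrences.
They depend on $\rho$ and on explicitly fixed parameters, but not on $n$, $N$,
or $\Phi$.

With the logarithm set to zero on the kernel, define
\[
h_S=-\Tr^S\rho_S\ln\rho_S,\qquad H_S=h_S-h_\varnothing,\qquad
K_S=-\ln\rho_S-h_S .
\]
Thus $H_S$ is the conditional von Neumann entropy of $X_S$ given $X_0$.
Let $(G_S)$ be a centered Gaussian vector with covariance
\[
V_{S,T}=\re\Tr\rho\,(K_S-K_\varnothing)(K_T-K_\varnothing).
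\]
This matrix is the real part of a Gram matrix, so it is positive semidefinite.
For sizes $N$, put $b_S=\ln\Pi(N_S)$ and
\[
\Gamma_n(N,\gamma)=P\{nH_S+\sqrt n\,G_S<b_S+\gamma
\text{ for some nonempty }S\}.
\]
We write $\Gamma_n^{\cL}$ when $S$ is restricted to a family $\cL$.
Our aim is to show that $d^*$ is close to $\Gamma_n$.

The operators $K_S$ need not commute, so they have no joint distribution.
However, constraints that are nearly active at the same time will turn out to
lie in a family of the following kind, on which a substitute can be built.

\begin{definition}
Let $\cL$ be a family of subsets of $[m]$ that contains $\varnothing$ and is
closed under union and intersection.
A function $z$ on $\cL$ is \emph{modular} if
$z_S+z_T=z_{S\cup T}+z_{S\cap T}$ for all $S,T\in\cL$.
We call $\cL$ a \emph{Markov family} if $S\mapsto h_S$ is modular on $\cL$.
\end{definition}

Fix a Markov family $\cL$, and let $\cM$ be the space of real modular
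functions on it.
We regard $[m]$-operators as vectors with the inner product
$\ip uv=\Tr u^*v$, and let operators act on them by left multiplication.
Put $\Omega=\rho^{1/2}$.

Let $\varnothing=S_0\subset\dots\subset S_k$ be a maximal chain in $\cL$.
By Proposition~\ref{chains}, every linear functional $t$ on $\cM$ has a unique
expression $t(z)=\sum_ja_jz_{S_j}$.
Define the unit vector
\begin{equation}\label{eq:W}
W(t)=\e^{\ii a_0K_{S_0}}\e^{\ii a_1K_{S_1}}\cdots\e^{\ii a_kK_{S_k}}\Omega .
\end{equation}
For $z\in\cM$, put $\iota_S(z)=nH_S+z_S-z_\varnothing$.

\begin{lemma}\label{decomp}
The vector $W(t)$ does not depend on the chain.
There are a set $\cZ_n\subset\cM$ of at most $n^c$ points, each of norm at
most $cn$, and nonzero vectors $v(z)$ of norm at most one, such that
\begin{equation}\label{eq:fourier}
W(t)\on=\sum_{z\in\cZ_n}\e^{\ii t(z)}v(z).
\end{equation}
For every nonempty $S\in\cL$ and every $z\in\cZ_n$, the following hold on the
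$n$-fold system:
\begin{enumerate}
\item[(a)] $\|Cv(z)\|^2\le\e^{-\iota_S(z)}\Tr^S\sigma\on C^*C$ for every
$S$-operator $C$;
\item[(b)] $v(z)=Y\xi$, where $\|\xi\|\le1$ and $Y$ is an $S$-operator with
$\Tr^S\sigma\on YY^*\le\e^{\iota_S(z)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\rho_T\le\rho_S$ for $S\subseteq T$, so the supports are nested.
Each factor $\e^{\ii a_jK_{S_j}}$ in \eqref{eq:W} therefore acts on a vector
in the support of $\rho_{S_j}$, and the kernels play no role.

By Proposition~\ref{chains}, it suffices to compare two chains that differ by
replacing $S$ with $T$ in a consecutive triple
$S\cap T\subset S\subset S\cup T$.
The three coefficients $(a,a',a'')$ then become $(a+a',-a',a''+a')$.
By Proposition~\ref{markov} and the modularity of $h$, the vector \eqref{eq:W}
is unchanged.

For $z\in\cM$, let $Q_j$ be the spectral projection of $\rho_{S_j}\on$ for the
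value $\lambda_j=\exp(-nh_{S_j}-z_{S_j})$, and put
\[
v(z)=Q_0Q_1\cdots Q_k\Omega\on,\qquad \cZ_n=\{z:v(z)\ne0\}.
\]
Spectral decomposition gives \eqref{eq:fourier}.
Each $\rho_{S_j}\on$ has polynomially many distinct positive eigenvalues, all
in $[\e^{-cn},1]$, which gives the bounds on $\cZ_n$.
Distinct characters are linearly independent, so $v(z)$ is also independent of
the chain.

To prove (a) and (b), we may thus choose a chain with $S=S_j$.
Put $\xi_l=Q_l\cdots Q_k\Omega\on$ and $\xi_{k+1}=\Omega\on$.
Downward induction on $l$ gives
\[
[\xi_l\xi_l^*]_{S_l}=Q_l[\xi_{l+1}\xi_{l+1}^*]_{S_l}Q_l
\le Q_l\rho_{S_l}\on Q_l=\lambda_lQ_l\le\rho_{S_l}\on .
\]
Since $Q_0,\dots,Q_{j-1}$ are $S$-operators, it follows that
\[
[v(z)v(z)^*]_S\le\lambda_jQ_0\le(\lambda_j/\lambda_0)\sigma\on
=\e^{-\iota_S(z)}\sigma\on,
\]
which proves (a).
For (b), take $Y=Q_0\cdots Q_j$ and $\xi=\xi_{j+1}$.
Then
$\Tr^S\sigma\on YY^*=\lambda_0\Tr^SYY^*\le\lambda_0\Tr^SQ_j
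\le\lambda_0/\lambda_j$.
\end{proof}

\begin{remark}
Products of two spectral projections underlie the Nussbaum--Szko\l a
distributions \cite{NS} and Li's second-order analysis of hypothesis testing
\cite{Li}.
Treating nested marginals one after another is related to the smoothing of
non-overlapping marginals in \cite{DF}.
Independence of the chain is what allows one family of vectors to serve
overlapping sets as well.
\end{remark}

The derivative of $W$ at $0$ in the direction of the functional
$z\mapsto z_S$ is $\ii K_S\Omega$, as one sees from a chain through $S$.
The derivative is linear in the direction, so $S\mapsto K_S\Omega$ is modular
on $\cL$.
Consequently the centered Gaussian vector $Z=(Z_S)_{S\in\cL}$ with covariance
$\re\ip{K_S\Omega}{K_T\Omega}$ takes values in $\cM$.
The vector $(Z_S-Z_\varnothing)_{S\in\cL}$ has the same law as
$(G_S)_{S\in\cL}$.

Let $\cM_0\subseteq\cM$ be the support of $Z$.
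We identify this subspace with $\real^q$ in such a way that $Z$ is standard.
On it, $\iota_S(z)=nH_S+\ell_S\cdot z$ for fixed vectors $\ell_S\in\real^q$.

\begin{lemma}\label{kernel}
The vector $W(t)$ depends only on the restriction of $t$ to $\cM_0$, and
$\cZ_n\subset\cM_0$.
The function $\kappa(s,u)=\ip{W(s)}{W(s+u)}$ on $\real^q\times\real^q$ extends
to an entire function, and for complex $s,u$ near zero,
\begin{equation}\label{eq:kappa}
\kappa(s,u)=1-\tfrac12u\cdot u+O\bigl(|u|^2(|s|+|u|)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix a maximal chain.
Suppose that $t'(z)=\sum_ja_j'z_{S_j}$ vanishes on $\cM_0$, and put
$J_l=\sum_{j\le l}a_j'K_{S_j}$.
Then $\|J_k\Omega\|^2=\Var t'(Z)=0$.
Thus $J_k\rho_{S_k}=0$, and $J_k$ commutes with $\rho_{S_k}$.

If $J_l$ commutes with $\rho_{S_l}$, then so does $J_{l-1}$.
Taking marginals, $J_{l-1}$ also commutes with $\rho_{S_{l-1}}$.
By induction, $J_{l-1}$ commutes with $K_{S_l}$ for every $l$, and so
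\[
\e^{\ii J_{l-1}}\e^{\ii(a_l+a_l')K_{S_l}}=\e^{\ii a_lK_{S_l}}\e^{\ii J_l}.
\]
Applying this from left to right in \eqref{eq:W}, and using
$\e^{\ii J_k}\Omega=\Omega$, gives $W(t+t')=W(t)$.
As this holds for all such $t'$, \eqref{eq:fourier} forces
$\cZ_n\subset\cM_0$.

The function $\kappa$ is a finite sum of exponentials, and $\kappa(s,0)=1$.
For real $a_j$, put
$\xi_l=\e^{\ii a_lK_{S_l}}\cdots\e^{\ii a_kK_{S_k}}\Omega$.
Since $K_{S_l}$ commutes with $\rho_{S_l}$, downward induction gives
$[\xi_l\xi_l^*]_{S_l}=\rho_{S_l}$.
Hence
\[
\ip{W}{\partial W/\partial a_l}=\ii\ip{\xi_l}{K_{S_l}\xi_l}
=\ii\Tr^{S_l}\rho_{S_l}K_{S_l}=0 .
\]
So $\nabla_u\kappa(s,0)=0$ for all real $s$, and then for all complex $s$.

For $j\le l$, the number
$\ip\Omega{K_{S_j}K_{S_l}\Omega}=\Tr^{S_l}(K_{S_l}\rho_{S_l})K_{S_j}$ is real,
being the trace of a product of two Hermitian operators.
The quadratic term of $\kappa(0,u)$ is therefore
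$-\frac12\Var(u\cdot Z)=-\frac12u\cdot u$.
These facts give \eqref{eq:kappa}.
\end{proof}

For a function $F$ on $\real^q$, put $v[F]=\sum_zF(z)v(z)$, so that
$v[1]=\Omega\on$.
The vectors $v(z)$ need not be orthogonal.
The next lemma shows that, for slowly varying $F$, the norm of $v[F]$ can still
be computed from the Gaussian law.

A \emph{$\tau$-step} is the distribution function $\theta$ of a probability
density on $\real$ whose Fourier transform vanishes outside $[-\tau,\tau]$.
Bernstein's inequality \cite[Chapter~11]{Boas} gives
\begin{equation}\label{eq:bern}
\|\theta^{(j)}\|_\infty\le\tau^j\quad(j\ge0),\qquad
\|\theta^{(j)}\|_1\le\tau^{j-1}\quad(j\ge1).
\end{equation}
For real numbers $\beta_S$, let
\begin{equation}\label{eq:f}
f(z)=\prod_{\varnothing\ne S\in\cL}\theta(\iota_S(z)-\beta_S).
\end{equation}
The Fourier transform of $f$ is supported in the cube
$|t|_\infty\le\Lambda\tau$, where $\Lambda=\sum_{S\in\cL}|\ell_S|_\infty$.

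We also fix a Schwartz function $\zeta$ with $|\zeta|\le\zeta(0)=1$ whose
Fourier transform is supported in $|t|_\infty\le1$, and write
$F_\delta(z)=F(z)\zeta(\delta z)$.
Fourier transforms are normalized by $F(z)=\int\hat F(t)\e^{\ii t\cdot z}dt$.
For a Schwartz function $F$, \eqref{eq:fourier} gives
\begin{equation}\label{eq:super}
v[F]=\int\hat F(t)\,W(t)\on\,dt .
\end{equation}

\begin{lemma}\label{norm}
There is $\tau_0\in(0,1]$ with the following property.
For each $\tau\in(0,\tau_0]$ there is $c$ such that, for all $n$, all
$\tau$-steps $\theta$, all $(\beta_S)$, and $F\in\{f,1-f\}$,
\[
\bigl|\,\|v[F]\|^2-\E F(\sqrt nZ)^2\,\bigr|\le c/\sqrt n .
\]
\end{lemma}

\begin{proof}
The case $q=0$ is trivial, and bounded $n$ can be absorbed in $c$.
By \eqref{eq:kappa}, there is $\varrho>0$ such that, on the complex polydisc
$|s|_\infty,|u|_\infty\le\varrho$,
\[
|\ln\kappa(s,u)+\tfrac12u\cdot u|\le\tfrac14|u|^2,\qquad
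|\ln\kappa(0,u)+\tfrac12u\cdot u|\le c|u|^3 .
\]
Choose $\tau_0$ with $\Lambda\tau_0\le\varrho/16$.

Expand $\kappa(s,u)^n=\sum_\alpha s^\alpha\kappa_\alpha(u)$ over
multi-indices $\alpha$, and put $D(u)=\exp(-n|\re u|^2/4+n|\im u|^2)$.
The two bounds above and Cauchy's estimate in $s$ give
\[
|\kappa_\alpha(u)|\le\varrho^{-|\alpha|}D(u),\qquad
|\kappa_0(u)-\e^{-nu\cdot u/2}|\le cn|u|^3D(u).
\]
Now apply Cauchy's estimate in $u$ with radius $n^{-1/2}$.
For real $u$ with $|u|_\infty\le\varrho/2$ and multi-indices $|\mu|\le q+1$,
we get
\begin{align*}
|\partial^\mu\kappa_\alpha(u)|
&\le c\varrho^{-|\alpha|}n^{|\mu|/2}\e^{-n|u|^2/10},\\
|\partial^\mu(\kappa_0(u)-\e^{-n|u|^2/2})|
&\le cn^{(|\mu|-1)/2}\e^{-n|u|^2/10}.
\end{align*}

Let $\chi$ be a fixed smooth function, equal to one on
$|u|_\infty\le\varrho/4$ and supported in $|u|_\infty\le\varrho/2$.
The function $(1-\chi(u))\e^{-n|u|^2/2}$ obeys the second derivative bound on
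all of $\real^q$.
Define $p_\alpha$ by
$\chi(u)\kappa_\alpha(u)=\int\e^{\ii u\cdot z}p_\alpha(z)\,dz$, and let
$\phi_n$ be the density of $\sqrt nZ$.
Fourier inversion and integration by parts give
\begin{equation}\label{eq:p}
|p_\alpha|\le c\varrho^{-|\alpha|}\omega_n,\qquad
|p_0-\phi_n|\le\frac{c\,\omega_n}{\sqrt n},\qquad
\omega_n(z)=n^{-q/2}\Bigl(1+\frac{|z|}{\sqrt n}\Bigr)^{-q-1}.
\end{equation}

For $0<\delta\le\varrho/16$, the function $F_\delta$ is a Schwartz function
with Fourier support in $|t|_\infty\le\varrho/8$.
By \eqref{eq:super},
\begin{align*}
\|v[F_\delta]\|^2
&=\iint\overline{\hat F_\delta(s)}\,\hat F_\delta(t)\,
 \kappa(s,t-s)^n\,ds\,dt\\
&=\sum_\alpha\int\overline{(-\ii\partial)^\alpha F_\delta(z)}\,
 F_\delta(z)\,p_\alpha(z)\,dz .
\end{align*}
Bernstein's inequality gives
$|\partial^\alpha F_\delta|\le(\varrho/8)^{|\alpha|}$.
By dominated convergence as $\delta\to0$, the first and last expressions
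remain equal with $F$ in place of $F_\delta$.

By \eqref{eq:p}, the term $\alpha=0$ is within $c/\sqrt n$ of
$\E F(\sqrt nZ)^2$.
For $\alpha\ne0$, expand $\partial^\alpha f$ by the product rule.
The moduli of the coefficients sum to at most $\Lambda^{|\alpha|}$.
Every nonzero term contains a factor $\theta^{(j)}(\iota_S(z)-\beta_S)$ with
$j\ge1$ and $\ell_S\ne0$.
The image of $\omega_n(z)dz$ under $z\mapsto\ell_S\cdot z$ has density at most
$c/\sqrt n$.
Use the $L^1$ bound in \eqref{eq:bern} for this factor and the uniform bound
for the others.
This gives
\[
\int|\partial^\alpha F|\,\omega_n\,dz
\le\frac{c}{\tau\sqrt n}(\Lambda\tau)^{|\alpha|}.
\]
The terms with $\alpha\ne0$ therefore total at most
$c\tau^{-1}n^{-1/2}\sum_\alpha16^{-|\alpha|}$ in modulus, which proves the
lemma.
\end{proof}

In the next two proofs we fix $p\ge1$ with $|\cZ_n|\le n^{p-1}$.
Once $\tau\le\tau_0$ has been chosen, Proposition~\ref{step} with
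$l=\lceil p\ln n\rceil$ supplies a $\tau$-step $\theta$ and a number $\gamma$
with
\begin{equation}\label{eq:gamma}
\theta(-\gamma)=1-\theta(\gamma)\le n^{-p},\qquad 8p\ln n\le\gamma\le c\ln n .
\end{equation}

\begin{lemma}\label{directn}
Let $\cL$ be a Markov family and $\eta>0$.
There is $c$ such that, whenever $b_S\le n(H_S-\eta)$ for all $S\notin\cL$,
every universal $\Phi$ of sizes $N$ satisfies
\[
\E d(\rho\on\mid\Phi)\le\Gamma_n^{\cL}(N,c\ln n)+c/\sqrt n .
\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large.
Let $B_S$ be given by Theorem~\ref{structure} for $\rho\on$.
Let $f$ be as in \eqref{eq:f}, with $\beta_S=b_S+2\gamma$ and with $\tau$
chosen below.
We claim that
\begin{equation}\label{eq:kill}
\|B_Sv[f]\|\le c/n\quad\text{for every nonempty }S .
\end{equation}

First let $S\in\cL$.
If $\iota_S(z)<b_S+\gamma$, then $f(z)\le n^{-p}$.
Otherwise Lemma~\ref{decomp}(a) gives $\|B_Sv(z)\|^2\le2^m\e^{-\gamma}$.
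Summing over $\cZ_n$ proves \eqref{eq:kill}.

Next let $S\notin\cL$.
We use the strong converse argument of \cite{ON}.
The state $\pi_t=[W(t)W(t)^*]_S$ is continuous in $t$, and $\pi_0=\rho_S$.
The function $a\mapsto\ln\Tr^S\rho_S^a\sigma^{1-a}$ vanishes at $a=1$ and has
derivative $-H_S$ there.
So there are $a\in(1,2]$ and $\varrho'>0$, depending only on $\rho$, $\cL$,
and $\eta$, such that
\[
\Tr^S\pi_t^a\sigma^{1-a}\le\e^{-(a-1)(H_S-\eta/2)}
\qquad(|t|_\infty\le\varrho').
\]
Apply Proposition~\ref{renyi} to $\pi_t\on$, $\sigma\on$, and the test
$4^{-m}B_S^2$.
Since $\Tr^S\sigma\on B_S^2\le2^m\e^{n(H_S-\eta)}$, we obtain
\[
\|B_SW(t)\on\|\le c\,\e^{-n/c}\qquad(|t|_\infty\le\varrho').
\]
Choose $\tau\le\tau_0$ with $\Lambda\tau\le\varrho'/2$, and put
$\delta=n^{-p-1}$.
Then $|f-f_\delta|\le cn^{-p}$ on $\cZ_n$, so
$\|v[f]-v[f_\delta]\|\le c/n$.
Also, $\hat f_\delta$ is supported in $|t|_\infty\le\varrho'$ and bounded by
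$c\delta^{-q}$.
By \eqref{eq:super}, $\|B_Sv[f_\delta]\|\le c\delta^{-q}\e^{-n/c}$.
This proves \eqref{eq:kill}.

Write $\Omega\on=v+w$ with $v=v[f]$ and $w=v[1-f]$.
Since $B\le1$,
\[
\E d(\rho\on\mid\Phi)=\ip w{Bw}+\ip{Bv}{\Omega\on}+\ip w{Bv}
\le\|w\|^2+\|Bv\|(1+\|w\|).
\]
If $\iota_S(z)\ge b_S+3\gamma$ for all nonempty $S\in\cL$, then
$1-f(z)\le2^mn^{-p}$.
Lemma~\ref{norm} therefore gives
$\|w\|^2\le\Gamma_n^{\cL}(N,3\gamma)+c/\sqrt n$.
Together with \eqref{eq:kill} and \eqref{eq:gamma}, this proves the lemma.
\end{proof}

\begin{lemma}\label{conversen}
For every Markov family $\cL$ there is $c$ such that, for all sizes $N$,
\[
d^*(\rho\on,N)\ge\Gamma_n^{\cL}(N,-c\ln n)-c/\sqrt n .
\]
\end{lemma}

\begin{proof}
Take $\tau=\tau_0$ and $\beta_S=b_S-2\gamma$ in \eqref{eq:f}.
Let $\cZ'$ consist of those $z\in\cZ_n$ with $\iota_S(z)<b_S-\gamma$ for some
nonempty $S\in\cL$.
For each of them choose such a set $S(z)$, and write $v(z)=Y_z\xi_z$ as in
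Lemma~\ref{decomp}(b).
Define
\[
A_S=n^p\sum_{z\in\cZ':\,S(z)=S}Y_zY_z^*,\qquad
w=\sum_{z\in\cZ'}(1-f(z))v(z).
\]
The sum subtracted in the definition of $\Psi(\rho\on,N)$ is at most
$n^{2p-1}\e^{-\gamma}\le1/n$.
On $\cZ_n\setminus\cZ'$ we have $1-f\le2^mn^{-p}$, so
\begin{equation}\label{eq:w}
\|\Omega\on-w-v[f]\|\le2^m/n .
\end{equation}
For every vector $u$, the Cauchy--Schwarz inequality gives
\[
|\ip wu|^2\le|\cZ'|\sum_{z\in\cZ'}\|Y_z^*u\|^2\le\ip u{Au}/n .
\]
Take $u=(1+A)^{-1}\Omega\on$, so that $\Omega\on-u=Au$.
Then
\begin{align*}
\Tr\rho\on\frac A{1+A}
&=\ip u{Au}+\|\Omega\on-u\|^2\\
&\ge n|\ip wu|^2+2\re\ip w{\Omega\on-u}-\|w\|^2\\
&\ge1-\|\Omega\on-w\|^2-1/n .
\end{align*}
If $\iota_S(z)<b_S-3\gamma$ for some nonempty $S\in\cL$, then
$f(z)\le n^{-p}$.
So Lemma~\ref{norm} gives
$\|v[f]\|^2\le1-\Gamma_n^{\cL}(N,-3\gamma)+c/\sqrt n$.
The claim now follows from \eqref{eq:w} and Lemma~\ref{converse}.
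\end{proof}

It remains to choose the Markov family.

\begin{theorem}\label{gauss}
For every source $\rho$ with $\dim\mathsf H<\infty$ there is $c$ such that,
for all $n\ge2$, all sizes $N$, and every universal $\Phi$ of sizes $N$,
\[
\Gamma_n(N,-c\ln n)-\frac c{\sqrt n}
\le d^*(\rho\on,N)\le\E d(\rho\on\mid\Phi)
\le\Gamma_n(N,c\ln n)+\frac c{\sqrt n}.
\]
If $V_{S,S}>0$ for every nonempty $S$, then both errors equal
$\Gamma_n(N,0)+O(n^{-1/2}\ln n)$, uniformly in $N$ and $\Phi$.
\end{theorem}

\begin{proof}
Put $s(S)=H_S-b_S/n$, so that $s(\varnothing)=0$.
Since $b$ is modular, strong subadditivity \cite{LR} gives
\[
I(S,T):=s(S)+s(T)-s(S\cup T)-s(S\cap T)
=h_S+h_T-h_{S\cup T}-h_{S\cap T}\ge0 .
\]
Let $I_0$ be the least positive value of $I$, or $1$ if there is none.
Put $\eta=3^{-2^m}I_0/5$, which depends only on $\rho$.

Suppose first that $s(S)<-\eta$ for some $S$.
Lemma~\ref{conversen} for the family $\{\varnothing,S\}$ gives
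$d^*\ge1-c/\sqrt n$.
Also $\Gamma_n(N,0)\ge1-c/\sqrt n$, so the stated bounds hold.

Otherwise $s\ge-\eta$ everywhere.
Start from the family $\{S:s(S)\le\eta\}$, and adjoin missing unions and
intersections one at a time until a closed family $\cL$ is reached.
If the sets present satisfy $s\le u$ with $u\ge\eta$, then $I\ge0$ shows that
the new set satisfies $s\le2u+\eta\le3u$.
Hence $s\le3^{2^m}\eta$ on $\cL$.
For $S,T\in\cL$ we get $I(S,T)\le(2\cdot3^{2^m}+2)\eta<I_0$, and so
$I(S,T)=0$.

Thus $\cL$ is a Markov family, and $s(S)>\eta$ for $S\notin\cL$.
Lemmas~\ref{directn} and~\ref{conversen} apply.
Their constants can be chosen uniformly, since there are finitely many
families.
We have $\Gamma_n^{\cL}\le\Gamma_n$, and for $\gamma\le0$,
\[
\Gamma_n(N,\gamma)-\Gamma_n^{\cL}(N,\gamma)
\le\sum_{S\notin\cL}P\{G_S<-\eta\sqrt n\}\le c/\sqrt n .
\]
This proves the bounds.
The last assertion follows because each $G_S$ then has a bounded density.
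\end{proof}

Let $R$ satisfy $\Sigma(R_S)\le H_S$ for all $S$.
Its \emph{active} sets are
\[
\cT(R)=\{S\ne\varnothing:\Sigma(R_S)=H_S\},
\]
and we put
\[
\Gamma_R(L)=P\{G_S<\Sigma(L_S)\text{ for some }S\in\cT(R)\}.
\]

\begin{corollary}\label{second}
Let $\dim\mathsf H<\infty$ and $\epsilon\in(0,1)$, and let
$R\in\real_{>0}^m$ satisfy $\Sigma(R_S)\le H_S$ for all $S$.
The second-order region of the memoryless source at $(R,\epsilon)$ is
\[
\{L\in\real^m:\Gamma_R(L)\le\epsilon\}.
\]
It is attained by every sequence of universal extractors of suitable sizes.
\end{corollary}

\begin{proof}
For $N_i=\lfloor\exp(nR_i+\sqrt nL_i-n^{1/4})\rfloor$, the upper bound of
Theorem~\ref{gauss} is at most $\Gamma_R(L)+o(1)$.
Conversely, if $L$ is in the second-order region, the lower bound gives
\[
P\{G_S<\Sigma(L_S)-\delta\text{ for some }S\in\cT(R)\}\le\epsilon
\]
for every $\delta>0$.
Let $\delta$ decrease to zero.
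\end{proof}

\begin{example}
Let $m=2$ and $0<H_{\{1\}}<H_{\{1,2\}}<H_{\{1\}}+H_{\{2\}}$.
At the corner $R=(H_{\{1\}},H_{\{1,2\}}-H_{\{1\}})$, the second-order region is
given by
\[
P\{G_{\{1\}}\ge L_1,\ G_{\{1,2\}}\ge L_1+L_2\}\ge1-\epsilon .
\]
It depends on the covariance of the two coordinates, which bounds built from
separate errors do not contain.
Its shape is dual to that for classical Slepian--Wolf coding \cite{TK}.
\end{example}

\section{Third-Order Analysis with Classical Side Information}
\label{sec:third}

We now return to the classical model of \cite{Yang} and remove the logarithmic
shifts.
The usual direct bound discards the heavy elements and then pays the standard
deviation of the remaining mass in a bin.
But after the discarding, a bin is on average below its target mass, and small
fluctuations do not lift it above the target.
The next lemma uses this margin.

Put $\iota_S=-\ln P_{X_S\mid X_0}(X_S\mid X_0)$ and $b_S=\ln\Pi(N_S)$, and
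define
\begin{gather*}
\Delta=P\{\iota_S<b_S\text{ for some nonempty }S\},\\
\varepsilon_S=P[\iota_S<b_S\mid X_0],\qquad
a_S=\E[\e^{b_S-\iota_S}1\{\iota_S\ge b_S\}\mid X_0].
\end{gather*}

\begin{lemma}\label{deficit}
For classical side information and every universal $\Phi$ of sizes $N$,
\begin{align*}
d^*(\rho,N)&\ge\Delta-\sum_S\E[\e^{\iota_S-b_S}1\{\iota_S<b_S\}],\\
\E d(\rho\mid\Phi)
&\le\Delta+2^m\sum_S\E\min\{\sqrt{a_S},\,a_S/\varepsilon_S\},
\end{align*}
where the quotient is $+\infty$ if $\varepsilon_S=0$.
\end{lemma}

\begin{proof}
The error is an average over $X_0$, so we condition on its value.
Let $\varepsilon$ be the conditional probability that $\iota_S<b_S$ for some
$S$.

For the lower bound we use the test of \cite{Yang}: accept $y$ if
$y_S=\varphi_S(x_S)$ for some $S$ and some $x_S$ with $\iota_S<b_S$.
It accepts the actual output with probability at least $\varepsilon$.
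It accepts a uniform output with probability at most
$\sum_S\e^{-b_S}|\{x_S:\iota_S<b_S\}|$.
Averaging gives the first bound.

For the upper bound, let $P'$ be the conditional law of $X_{[m]}$ restricted
to the event that $\iota_S\ge b_S$ for all $S$, without normalization.
In the notation of the proof of Theorem~\ref{structure}, put
\[
\mu=\Pi(N)\sum_xP'(x)1\{\Phi(x)=U\}=\sum_xP'(x)\prod_i(1+g_i(x_i)).
\]
The conditional mean error is at most $\varepsilon+\E(\mu-1)_+$.
We have $\E\mu=1-\varepsilon$, and \eqref{eq:gram} gives
$\Var\mu\le2^m\sum_Sa_S$.
Moreover,
\[
\E(\mu-1)_+=\tfrac12(\E|\mu-1|-\varepsilon)
\le\tfrac12\bigl(\sqrt{\Var\mu+\varepsilon^2}-\varepsilon\bigr).
\]
The function $\sqrt{a+\varepsilon^2}-\varepsilon$ is increasing and
subadditive in $a$, nonincreasing in $\varepsilon$, and at most
$\min\{\sqrt a,a/\varepsilon\}$.
Since $\varepsilon\ge\varepsilon_S$, the second bound follows.
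\end{proof}

\begin{theorem}\label{third}
Let the side information be classical with a finite alphabet.
Let $R\in\real_{\ge0}^m$ satisfy $\Sigma(R_S)\le H_S$ for all $S$, and suppose
that $V_{S,S}>0$ for $S\in\cT(R)$.
For each $D>0$ there is $c$ such that, whenever
$|\ln N_i-nR_i|\le D\sqrt n$ for all $i$ and $\Phi$ is universal of sizes $N$,
\[
\Gamma_n(N,0)-\frac c{\sqrt n}\le d^*(\rho\on,N)
\le\E d(\rho\on\mid\Phi)\le\Gamma_n(N,0)+\frac c{\sqrt n}.
\]
\end{theorem}

\begin{proof}
We may assume that $n$ is large.
Apply Lemma~\ref{deficit} to $\rho\on$.
The vector $(\iota_S)$ is a sum of $n$ i.i.d.\ bounded vectors with mean
$(H_S)$ and covariance $V$.
Proposition~\ref{BE}(b) gives $|\Delta-\Gamma_n(N,0)|\le c/\sqrt n$.
It remains to bound the two remainder terms for each $S$.

If $S$ is not active, then $b_S\le n(H_S-2\eta)$ for some fixed $\eta>0$.
By Hoeffding's inequality, $P\{\iota_S<b_S+n\eta\}$ is exponentially small.
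So are both remainders, because $\E\sqrt{a_S}\le\sqrt{\E a_S}$.

Now let $S$ be active, and drop the subscript.
Then $|b-nH|\le c\sqrt n$.
Proposition~\ref{BE}(a) gives
\begin{equation}\label{eq:local}
\E\e^{-|\iota-b|/2}\le c/\sqrt n,
\end{equation}
which bounds the first remainder.
If the single-letter information density is almost surely a function of $X_0$,
then $\sqrt a\le\e^{-|\iota-b|/2}$, and \eqref{eq:local} bounds the second
remainder too.

Otherwise there is a symbol $x_0^*$ of positive probability, given which the
single-letter density is not constant.
Let $\bar\iota$ be the conditional mean of $\iota$ given the side information.
Call a side-information sequence \emph{regular} if it contains $x_0^*$ at
least $nP_{X_0}(x_0^*)/2$ times and $\bar\iota-b\le n^{3/4}$.
By Chebyshev's inequality, the other sequences have probability at most
$c/\sqrt n$.
Since $a\le1$, they can be ignored.

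Condition on a regular sequence.
For $0\le\lambda\le1/2$, let $P_\lambda$ be the conditional law tilted by
$\e^{-\lambda\iota}$.
Under it, $\iota$ is a sum of independent bounded variables, with variance
between $n/c$ and $cn$.
If $\bar\iota\le b$, then Proposition~\ref{BE}(a) at $\lambda=0$ gives
$\varepsilon\ge1/3$ and $a\le c/\sqrt n$.

Suppose that $\bar\iota>b$.
The derivative of $\E_\lambda\iota$ is minus the variance under $P_\lambda$.
Hence $\E_\lambda\iota=b$ for some $\lambda$ with
$0<\lambda\le c(\bar\iota-b)/n\le cn^{-1/4}$.
Put $\Xi=\E_0\e^{-\lambda(\iota-b)}$ and $w=\min\{\sqrt n,1/\lambda\}$, so
that $w\ge n^{1/4}/c$.
Proposition~\ref{BE}(a) gives
\begin{align*}
a&=\Xi\,\E_\lambda[\e^{-(1-\lambda)(\iota-b)}1\{\iota\ge b\}]
 \le\frac{c\,\Xi}{\sqrt n},\\
\varepsilon&=\Xi\,\E_\lambda[\e^{\lambda(\iota-b)}1\{\iota<b\}]
 \ge\frac\Xi\e\,P_\lambda\{b-w\le\iota<b\}\ge\frac{\Xi\,w}{c\sqrt n}.
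\end{align*}
In both cases,
\[
\frac a\varepsilon\le c\Bigl(\frac1{\sqrt n}+\frac{(\bar\iota-b)_+}n\Bigr).
\]
Since $\E(\bar\iota-b)_+\le c\sqrt n$, the second remainder is at most
$c/\sqrt n$.
\end{proof}

\begin{corollary}\label{thirdcor}
Under the assumptions of Theorem~\ref{third}, let all $R_i$ be positive and
let $\Gamma_R(L)=\epsilon\in(0,1)$.
There is a constant $C$ such that, for all large $n$,
\begin{align*}
d^*(\rho\on,N)&\le\epsilon
 &&\text{for }N_i=\lfloor\exp(nR_i+\sqrt nL_i-C)\rfloor,\\
d^*(\rho\on,N)&>\epsilon
 &&\text{for }N_i=\lceil\exp(nR_i+\sqrt nL_i+C)\rceil .
\end{align*}
\end{corollary}

\begin{proof}
The function $F(\delta)=1-\Gamma_R(L_1+\delta,\dots,L_m+\delta)$ is
log-concave, because Gaussian measures are log-concave.
It satisfies $F(0)=1-\epsilon\in(0,1)$ and $F(-\infty)=1$.
Hence there is $\lambda>0$ such that
$F(-\delta)\ge\e^{\lambda\delta}F(0)$ and
$F(\delta)\le\e^{-\lambda\delta}F(0)$ for all small $\delta>0$.
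Inactive sets contribute an exponentially small amount to $\Gamma_n(N,0)$.
Apply Theorem~\ref{third} with $D=1+\max_i|L_i|$, and take
$\delta=C/\sqrt n$ with $C$ large.
\end{proof}

\section{Conclusion}

A single quantity $\Psi$ governs separate random number generation at every
error level, whether the side information is classical or quantum.
For memoryless sources in finite dimension, strong subadditivity places the
nearly active constraints in a Markov family.
The noncommuting information densities of such a family behave like one
Gaussian vector, and this determines the second-order region.
For finite classical side information with positive active variances, the
next term is bounded.
We have not removed the logarithmic shifts for quantum side information, and
we do not know whether they can be removed.

\appendix
\section{Auxiliary Facts}

\begin{proposition}\label{chains}
Let $\cL$ be a family of subsets of $[m]$ that contains $\varnothing$ and is
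closed under union and intersection.
Restriction to a maximal chain $S_0\subset\dots\subset S_k$ is a bijection
from the real modular functions onto $\real^{k+1}$.
Any two maximal chains are connected by steps that replace $S$ with $T$ in a
consecutive triple $S\cap T\subset S\subset S\cup T$.
\end{proposition}

\begin{proof}
These are standard facts on distributive lattices.
Put $D_j=S_j\setminus S_{j-1}$.
For $T\in\cL$, the set $S_{j-1}\cup(T\cap S_j)$ equals $S_{j-1}$ or $S_j$ by
maximality.
So $T$ is a union of blocks $D_j$.
If $D_j\subseteq T$, modularity for $T\cap S_j$ and $S_{j-1}$ gives
$z_{T\cap S_j}-z_{T\cap S_{j-1}}=z_{S_j}-z_{S_{j-1}}$.
Thus
\[
z_T=z_\varnothing+\sum_{j:D_j\subseteq T}(z_{S_j}-z_{S_{j-1}}),
\]
and every function of this form is modular.

The blocks are the classes of points of $S_k$ that no member of $\cL$
separates, so they do not depend on the chain.
Maximal chains therefore correspond to orderings of the blocks whose initial
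unions all lie in $\cL$.
Suppose that two orderings agree up to the initial union $T$, and let $D$ be
the next block in the second.
Move $D$ forward in the first ordering, one place at a time, until it follows
$T$.
Each new initial union has the form $S_j\cup(T\cup D)$ and lies in $\cL$.
Repeating this transforms the first ordering into the second.
\end{proof}

\begin{proposition}\label{markov}
Let $\dim\mathsf H<\infty$ and $h_S+h_T=h_{S\cup T}+h_{S\cap T}$.
With all powers taken on the supports,
\[
\rho_S^{\ii a}\rho_{S\cup T}^0
=\rho_{S\cap T}^{\ii a}\,\rho_T^{-\ii a}\,\rho_{S\cup T}^{\ii a}
\qquad(a\in\real).
\]
\end{proposition}

\begin{proof}
Consider the systems $A=X_{S\setminus T}$, $B=X_{S\cap T}X_0$, and
$C=X_{T\setminus S}$.
The hypothesis says that $I(A;C\mid B)=0$.
By the structure theorem of \cite{HJPW}, the space of $B$ decomposes as
$\bigoplus_jB_j'\otimes B_j''$, with
\[
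\rho_{ABC}=\bigoplus_jp_j\,\alpha_{AB_j'}\otimes\beta_{B_j''C}
\]
for some probabilities $p_j$ and states $\alpha,\beta$.
On a block with $p_j>0$, both sides of the claimed identity equal
$p_j^{\ii a}\alpha_{AB_j'}^{\ii a}\otimes
\beta_{B_j''}^{\ii a}\beta_{B_j''C}^0$.
On the other blocks both vanish.
\end{proof}

\begin{proposition}\label{step}
For $\tau>0$ and every integer $l\ge1$, there is a $\tau$-step $\theta$ with
$\theta(-8l/\tau)=1-\theta(8l/\tau)\le\e^{-l}$.
\end{proposition}

\begin{proof}
Take the density in $x$ proportional to $(\sin y/y)^{2l}$, where
$y=\tau x/(2l)$.
Its Fourier transform is supported in $[-\tau,\tau]$.
The integral of $(\sin y/y)^{2l}$ over $|y|\le1$ is at least $2(\sin1)^{2l}$,
and its integral over $y\ge4$ is at most $4^{1-2l}$.
The ratio is at most $2(4\sin1)^{-2l}\le\e^{-l}$.
\end{proof}

\begin{proposition}[\cite{Petz,ON}]\label{renyi}
In finite dimension, let $\pi\ge0$, $\sigma>0$, and $0\le\Theta\le1$ be
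$S$-operators.
For $1<a\le2$,
\[
(\Tr^S\pi\Theta)^a\le(\Tr^S\sigma\Theta)^{a-1}\,\Tr^S\pi^a\sigma^{1-a}.
\]
\end{proposition}

This follows from the data-processing inequality for
$\Tr^S\pi^a\sigma^{1-a}$ under the measurement $(\Theta,1-\Theta)$.

\begin{proposition}[Berry--Esseen bounds, \cite{Feller,Bentkus}]\label{BE}
\leavevmode
\begin{enumerate}
\item[(a)] Let $Y$ be a sum of $n$ independent variables bounded in modulus by
$C$, with $\Var Y\ge n/C$.
The probability that $Y$ lies in any given interval is within
$O_C(n^{-1/2})$ of that for a Gaussian with the same mean and variance.
Summing over unit intervals, $\E\e^{-|Y-b|/2}=O_C(n^{-1/2})$ uniformly in $b$.
\item[(b)] For a sum of $n$ i.i.d.\ bounded random vectors, the probability of
any convex set is within $c/\sqrt n$ of that for a Gaussian with the same mean
and covariance, where $c$ depends only on the law of one summand.
\end{enumerate}
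\end{proposition}

In (b), a singular covariance matrix is handled by centering and restricting
to its range.

\end{document}
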